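# Universal Tracking by Two LMS Filters with Coefficients Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coefficients feedback turns a combination of LMS filters into a step size controller. Approximate analyses suggest that this controller finds the best step size when the unknown system follows a random walk. We prove that it adapts to a much wider class of drifts. Two filters and one gradient supervisor, all with constant parameters, track a slowly varying system at the minimax rate for its modulus of continuity, without knowing that modulus. For white input, the loss is an absolute constant, independent of the filter length, the noise power and the cycle period. The proof treats the full nonlinear recursion and uses no separation or small variance assumption. For random walks, we also determine the limiting distribution of the net step size and the exact excess error. Both depend on the supervisor through a single number. This number vanishes for activation functions with a subexponential tail, in which case the combination is asymptotically as good as the optimally tuned LMS filter for white input.

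## I. Introduction

The best step size of an adaptive filter depends on how the unknown system moves, which is rarely known [3]. Combinations address this difficulty by running several filters and letting a supervisor mix them [4]. When the components run independently, however, good tracking requires a suitable step size to be present in the pool [5]. The standard guarantees for unknown drift therefore use a bank of step sizes [6] or of data windows [7], whose size grows with the range of time scales to be covered.

Cyclic coefficients feedback [1], [2] offers another possibility. The components are periodically restarted from the combined estimate, so that two filters generate a continuum of step sizes. Chamon and Lopes [1] argued that the supervisor selects the optimal one under a random walk. Their derivation assumes that short cycles behave like cycles of length one, that the supervisor decouples from the filters, and that its variance is negligible. They also observed that the last assumption breaks down as the net step size approaches zero, which is the regime that slow drift requires.

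The same difficulty arises for related algorithms. With feedback at every iteration, the supervisor is a gradient adaptive step size rule [8], also called hypergradient descent [9]. Multiplicative versions appear in [10], [11]. Kushner and Yang [12] analyzed a related tracking rule in the limit of slow step size adaptation. Recent guarantees for hypergradient methods concern a fixed objective, with exact [13] or stochastic [14] gradients. To our knowledge, no published result shows that such a rule, with constant parameters, tracks at the optimal rate uniformly over drifts.

This paper establishes that property by

- bounding the excess mean-square error (EMSE) in terms of the modulus of continuity of the drift, for every cycle period and a class of activation functions (Theorem 1);
- showing that the bound is minimax optimal and, for Gaussian drifts of any spectrum, within a constant of the best LMS filter (Proposition 1);
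- finding the exact steady state under a slow random walk, including the effect of the supervisor fluctuations (Theorem 2).

The proofs build on energy conservation [3] and the test function method of stochastic approximation [15].

**Notation:** We write $\|x\|_R^2=x^TRx$. The smallest and largest eigenvalues of $R$ are $\lambda$ and $\Lambda$, and $\kappa=\Lambda/\lambda$. The letter $c$ denotes absolute constants that may change from line to line.

## II. The Combination

### A. The component filters and the topology

The data follow $d(i)=u_i^Tw_i^o+v(i)$ for $i\ge0$, with $u_i,w_i^o\in\mathbb R^M$. For $j=1,2$, the topology of [1] is

$$
\begin{aligned}
w_{j,i}&=w_{j,a}+\mu_ju_i[d(i)-u_i^Tw_{j,a}],\\
w_i&=\eta(i)w_{1,i}+[1-\eta(i)]w_{2,i},
\end{aligned}\tag{1}
$$

where $w_{j,a}=w_{i-1}$ if the cycle period $L$ divides $i$, and $w_{j,a}=w_{j,i-1}$ otherwise. All coefficients start at zero. We take $0<\mu_1\le1$ and $\mu_2=0$, so the second filter simply holds the vector last fed back. The *net step size* is $\alpha(i)=\mu_1\eta(i)$.

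### B. The supervisor

Let $e(i)=d(i)-u_i^Tw_{i-1}$. Starting from a fixed $a(-1)\le a^+$, the supervisor computes

$$
\begin{aligned}
\Delta(i)&=\mu_a\,e(i)\,u_i^T(w_{1,i-1}-w_{2,i-1})\,f'[a(i-1)],\\
a(i)&=\min\{a^+,\ a(i-1)+\operatorname{clip}\Delta(i)\},\qquad \eta(i)=f[a(i)],
\end{aligned}\tag{2}
$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$. This is the supervisor of [1], except that a limit on the increments replaces the lower limit on $a$. A lower limit, like a positive $\mu_2$, would prevent the net step size from becoming small.

**A.1** *(Activation function).* The function $f:(-\infty,a^++1]\to(0,1)$ is smooth and tends to zero at $-\infty$. Its logarithmic derivative $g=f'/f$ satisfies $0<g\le1$ and $|g'|\le1/4$. The ratios $g'/g$ and $g''/g$ are bounded.

The logistic function of the usual convex supervisor satisfies A.1 for any $a^+$, since $g=1-f$. Another example is $f(a)=1/(2-a)$ with $a^+=-1$.

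## III. Tracking Performance

We adopt the following model.

**A.2** *(Data).* The sequences $\{u_i\}$ and $\{v(i)\}$ are i.i.d. with finite moments of all orders. They are independent of each other and of the trajectory $\{w_i^o\}$. Also, $R=\mathbb E u_iu_i^T\succ0$, $\mathbb Ev(i)=0$, and $\mathbb Ev(i)^2=\sigma_v^2>0$.

**A.3** *(Drift).* The system is $w_i^o=b_i+m_i$. Here $\{b_i\}$ is any deterministic or random sequence with $\sup_i\mathbb E\|b_i\|^{24}\le\bar b$. The random walk $m_i=q_1+\dots+q_i$ is independent of $\{b_i\}$. Its increments are i.i.d. and centered, with covariance $Q$ and finite fourth moment.

Either part may vanish. Define the average EMSE and the modulus of continuity by

$$
\bar\zeta_T=\frac1T\sum_{i<T}\mathbb E\|w_i^o-w_{i-1}\|_R^2,\qquad
\omega(n)=\sup_{|i-j|\le n}\left(\mathbb E\|w_i^o-w_j^o\|_R^4\right)^{1/4}.
$$

Our benchmark adds the estimation error and the lag error associated with a memory of $n$ samples:

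$$
\mathcal B(n)=\frac{M\sigma_v^2}{n}+\omega(n)^2.
$$

Finally, let $\theta=\mu_a\sigma_v^2$.

**Theorem 1.** *Assume A.1–A.3 and $0<\theta\le3$. There is $\bar\mu>0$, depending only on $L,\mu_a,f,a^+$ and the laws of $u_i$ and $v(i)$, with the following property. For every $\mu_1\le\bar\mu$ there are $\mathcal B_0>0$ and $C<\infty$ such that*

$$
\bar\zeta_T\le c\,\kappa^{4/3}\,\mathcal B(n)+C\tau_T\tag{3}
$$

*for all $T\ge1$ and all $n$ with $\mathcal B(n)\le\mathcal B_0$. The constant $c$ is absolute, and $\mathcal B_0$ and $C$ depend on the drift only through $\bar b$. The sequence $\tau_T\to0$ depends only on $f$ and $a^+$. For the logistic function, $\tau_T=O(\sqrt{\log(1+T)/T})$.*

Since the algorithm does not use $n$, the bound holds for the best memory length. For example, if $\omega(n)\le\omega_0n^\nu$ with $0<\nu\le1$ and $\omega_0$ small, the long-run EMSE is at most

$$
c\,\kappa^{4/3}(M\sigma_v^2)^{2\nu/(2\nu+1)}\,\omega_0^{2/(2\nu+1)},
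$$

although neither $\nu$ nor $\omega_0$ is known. For a constant system, the same parameters give $\bar\zeta_T\to0$. The condition $\theta\le3$ holds in all the experiments of [1] that use feedback with an unnormalized convex supervisor.

The next result shows that $\mathcal B$ is the right benchmark.

**Proposition 1.** *Assume A.2.*

*(i) Let $v(i)$ be Gaussian. Let $\bar\omega$ be concave and nondecreasing, with $\bar\omega(0)=0$ and $0<\bar\omega(1)^2<M\sigma_v^2$. There is a drift satisfying A.3, with $\omega\le\bar\omega$, for which every estimator has*

$$
\liminf_{T\to\infty}\bar\zeta_T\ge\frac1{400}\inf_n\left[\frac{M\sigma_v^2}{n}+\bar\omega(n)^2\right].
$$

*(ii) For any centered Gaussian drift with stationary increments, every LMS filter with a constant positive step size has $\liminf_T\bar\zeta_T\ge\inf_n\mathcal B(n)/(14\kappa)$.*

*Proof.* See Appendix A. ∎

Thus, for white input and slow drift, the combination is minimax optimal up to an absolute constant for every concave modulus. On each slow Gaussian drift satisfying A.3 and the hypothesis of (ii), it is also within an absolute constant of the best LMS filter.

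The mechanism behind Theorem 1 is a mismatch between two balance relations. Let $\gamma$ be the squared norm of the mean update direction, and put $S=\sigma_v^2\operatorname{Tr}R^2$. To leading order, the error energy falls at rate $\alpha(2\gamma-S\alpha)$, while the supervisor rises at a rate proportional to $\alpha(\gamma-S\alpha)$. The two rates cannot both vanish, so the step size stays large only while the drift supplies energy. Conversely, a large error cannot persist at a small step size, because it pushes the supervisor upward. The rest of this section proves these two statements.

### A. Analysis of one cycle

The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide constants that depend only on the same quantities as $\bar\mu$. Constants $C$ may also depend on $\mu_1$, $a(-1)$ and $\bar b$. Put $\varepsilon=\mu_1^{1/4}$ and $N=\lceil T/L\rceil$. For a quantity $Z_r$ attached to cycle $r$, write

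$$
\langle Z\rangle=\frac1N\sum_{r<N}\mathbb EZ_r.
$$

Fix a cycle $r$ and let $w=w_{rL-1}$. For $0\le k\le L$, let $u_k,v_k,\Delta_k$ denote the values at time $rL+k$. Put $a_k=a(rL+k-1)$ and $\alpha_k=\mu_1f(a_k)$, and abbreviate $a=a_0$, $\alpha=\alpha_0$ and $\eta=f(a)$.

We measure errors against a *reference path* $z_r$. It may be any function of the trajectory with finite fourth moments. Define

$$
x_k=w^o_{rL+k}-w,\qquad \xi=z_r-w,\qquad \gamma=\|R\xi\|^2,
$$

$$
\rho^2=\frac1{L+1}\sum_{k=0}^L\|R(x_k-\xi)\|^2,\qquad Y=\gamma+\rho^2,\qquad U=\min(Y,Y^2).
$$

The averages to be controlled are

$$
G=\langle\gamma\rangle,\qquad D=\langle\alpha^2+\alpha Y+\rho^4\rangle.
$$

They are finite by A.2 and A.3.

Let $\mathbb E_r$ denote expectation given the entire trajectory and the data before time $rL$. The letter $K$ stands for any polynomial in $\|u_k\|$ and $|v_k|$, $0\le k\le L$. It is independent of this conditioning and has bounded moments.

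For $1\le k\le L$, equation (1) gives $w_{1,rL+k-1}=w+\mu_1s_k$ and $w_{rL+k-1}=w+\alpha_ks_k$, where

$$
s_0=0,\qquad s_{k+1}=(I-\mu_1u_ku_k^T)s_k+u_ku_k^Tx_k+u_kv_k.
$$

Let $\tilde s_k$ be the part of $s_k$ that is linear in the noise. Then $\tilde s_k=\sum_{j<k}u_jv_j+O(K\mu_1)$, and $\tilde s_k$ is centered given the regressors. Hence

$$
s_k=\sum_{j<k}u_ju_j^Tx_j+\tilde s_k+O(K\mu_1\sqrt Y),\qquad \|s_k\|\le K(1+\sqrt Y),\tag{4}
$$

$$
\mathbb E_rs_k=R\sum_{j<k}x_j+O(\mu_1\sqrt Y),\qquad
\mathbb E_rs_ks_k^T=k\sigma_v^2R+O(\mu_1+Y).\tag{5}
$$

For $1\le k\le L$, the supervisor increments are

$$
\Delta_k=\mu_a\alpha_kg(a_k)h_k,\qquad
h_k=[u_k^T(x_k-\alpha_ks_k)+v_k]\,u_k^Ts_k,\tag{6}
$$

and $|h_k|\le K(1+Y)$.

The supervisor moves during the cycle and is correlated with the data. Its displacement is at most $\Theta=\sum_{k=0}^L\min(1,|\Delta_k|)$. Therefore $\alpha_k\asymp\alpha$ and $|\alpha_k-\alpha|\lesssim\alpha\Theta$.

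Call a function $p(a)>0$ a *weight* if $|(\log p)'|\le2$. The increment $\Delta_0$ is the increment $\Delta_L$ of the preceding cycle, and $\Delta(0)=0$. Thus (6) gives, for every weight,

$$
\langle p\Theta^2\rangle\lesssim\langle p(\alpha^2+\alpha Y)\rangle.\tag{7}
$$

We collect remainders in

$$
\mathcal E=\varepsilon(\alpha^2+\alpha Y)+\varepsilon^{-1}\alpha Y\min(1,\alpha Y).
$$

The estimate that replaces the usual separation assumption is

$$
\left\langle p\,\alpha\Theta K(\sqrt Y+Y+\alpha)\right\rangle\lesssim\langle p\mathcal E\rangle.\tag{8}
$$

On the event $\alpha Y>1$, it follows from $\Theta\le L+1$. On the complement, bound the integrand by $p[\varepsilon\Theta^2+\varepsilon^{-1}K\alpha^2(Y+Y^2+\alpha^2)]$, and use (7) and $\alpha\le\varepsilon^4$.

The supervisor and the filter respond to slightly different versions of $\gamma$. With $\ell=L(L+1)/2$, these are

$$
\gamma_1=\frac1\ell\sum_{0\le j<k\le L}x_j^TR^2x_k,\qquad
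\gamma_2=\frac1L\sum_{j<L}\xi^TR^2x_j.
$$

Expanding around $\xi$ gives, for $j=1,2$,

$$
|\gamma_j-\gamma|\le2\rho\sqrt\gamma+\rho^2\le\gamma/20+21\rho^2.\tag{9}
$$

### B. Component filters analysis

At the end of the cycle, the error relative to $z_r$ is $\xi^+=\xi-\alpha_Ls_L$. Let $\varphi(\xi)=\xi^TA\xi$ with $A\in\{I,R\}$. By (4) and (5),

$$
\begin{aligned}
\mathbb E_r[\varphi(\xi^+)-\varphi(\xi)]={}&-2\alpha\,\xi^TAR\sum_{j<L}x_j+L\alpha^2\sigma_v^2\operatorname{Tr}(AR)\\
&+O\big(\mathcal E+\mathbb E_r[\alpha\Theta K(\sqrt Y+Y+\alpha)]\big).
\end{aligned}\tag{10}
$$

The last term is the cost of replacing $\alpha_L$ by $\alpha$. Summing (10) gives the first relation below. The other two control large errors.

**Proposition 2.** *Suppose that $\mathbb E\|z_0\|^2\le C$ and $(\mathbb E\|z_r-z_{r-1}\|^4)^{1/4}\le L\delta$ for all $r\ge1$. If $\mu_1$ is small enough, then*

$$
2\langle\alpha\gamma_2\rangle\le S\langle\alpha^2\rangle+2\delta\sqrt G+O(\langle\mathcal E\rangle)+C/N,\tag{11}
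$$

$$
\langle\alpha U\rangle\lesssim\varepsilon^2D+\delta G^{3/4}+C/N,\tag{12}
$$

$$
\langle\alpha Y^2\rangle\le C\left[D^{3/4}+D+(1+\langle Y\rangle)\operatorname{Tr}Q+\mathbb E\|q_1\|^4\right].\tag{13}
$$

*Proof.* See Appendix B. ∎

### C. Supervisor analysis

**Proposition 3.** *Let $p$ be a weight. Let $H$ be smooth and nondecreasing on $[a^+,a^++1]$, with $|H'|,|H''|,|H'''|\lesssim p/g$ on $(-\infty,a^++1]$. Then*

$$
\left\langle H'g\,\alpha(\gamma_1-S\alpha)+\frac{\theta S}{2}H''g^2\alpha^2\right\rangle
\ge\frac{\mathbb EH(a(NL))-H(a(0))}{\mu_a\ell N}-O(\langle p\mathcal E\rangle),\tag{14}
$$

*where the functions on the left are evaluated at $a$.*

*Proof.* See Appendix C. ∎

We apply this proposition twice.

**First test function.** Take $p=1$, $H'=1/g$ and $H(a^+)=0$. Then $H''g^2=-g'\le1/4$.

To bound the boundary term, put $I(a)=\int_a^{a^+}dx/f'(x)$ and write $H=-\Phi\circ I$. Since $\Phi'(I(a))=f(a)$, the function $\Phi$ is increasing and concave, with $\Phi(0)=0$ and $\Phi(x)/x\to0$. Define

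$$
\tau=\tau_T=\sqrt{\Phi(T)/T}.
$$

Then $1/N\lesssim\tau^2\le1$. For the logistic function, $\Phi(T)\asymp\log(1+T)$.

By (6), each iteration changes $I$ by at most $K(1+Y)$. Hence $\mathbb EI(a(NL))\le CN(1+\langle Y\rangle)$. Concavity and Jensen's inequality give

$$
-\mathbb EH(a(NL))\le C(1+\langle Y\rangle)\Phi(N).
$$

Since $\theta\le3$, inequality (14) becomes

$$
\frac58S\langle\alpha^2\rangle\le\langle\alpha\gamma_1\rangle+O(\langle\mathcal E\rangle)+C\tau^2(1+\langle Y\rangle).\tag{15}
$$

**Second test function.** For $t>0$, let $J=t/(t+\alpha)$ and $p=J/\alpha$, regarded as functions of $a$. Then $p'=-pg(2-J)$, so $p$ is a weight.

Choose a smooth $\varsigma$ with values in $[0,1]$, equal to one below $a^+-1$ and zero above $a^+$. Take $H'=-\varsigma p/g$ and $H(a^+)=0$. Then $H\ge0$ and $H(a(0))\le C$. Using $J\alpha\le t$, we obtain

$$
H'g\alpha=-J+O(\eta),
$$

$$
H''g^2\alpha^2=\left[\varsigma\big(g^2(2-J)+g'\big)-\varsigma'g\right]J\alpha\le3t+O(\eta\alpha).
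$$

The terms containing $\eta=\alpha/\mu_1$ contribute at most $CD$ to (14). Moreover,

$$
\langle p\mathcal E\rangle\le\varepsilon\big(t+\langle J\gamma\rangle+\langle\rho^2\rangle\big)+C\langle\alpha Y^2\rangle.
$$

Apply (9) and absorb the term $O(\varepsilon)\langle J\gamma\rangle$ by taking $\mu_1$ small. Uniformly in $t$ and in the reference path, we get

$$
\langle J\gamma\rangle\le c\big(St+\langle\rho^2\rangle\big)+C\big(D+\langle\alpha Y^2\rangle+1/N\big).\tag{16}
$$

### D. Global analysis

Fix $n$ with $\mathcal B(n)\le\mathcal B_0$, and put $B=\Lambda\kappa^{1/3}\mathcal B(n)$. If $\mathcal B_0$ is small, then $n\ge L$ and $B\le1$. Choose

$$
z_r=\frac1n\sum_{j=0}^{n-1}w^o_{rL+j}.
$$

The difference $z_r-z_{r-1}$ is $1/n$ times a sum of $L$ increments of lag $n$. We may therefore take $\delta=\omega(n)/(n\sqrt\lambda)$ in Proposition 2. Minkowski's inequality and $S\le M\sigma_v^2\Lambda^2$ give

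$$
\langle\rho^4\rangle\le B^2,\qquad S\delta\le B^{3/2}.
$$

The independence in A.3 gives $n\lambda\operatorname{Tr}Q\le\omega(n)^2$. By symmetrization, it also gives $\mathbb E\|q_1\|_R^4\le16\,\omega(1)^4$. Thus $\operatorname{Tr}Q+\mathbb E\|q_1\|^4\lesssim B^2$.

Let $P=\langle S\alpha^2+\alpha\gamma\rangle$, so that $D\lesssim P+B^2$. By (12),

$$
\langle\mathcal E\rangle\lesssim\varepsilon D+C(\delta G^{3/4}+1/N).
$$

Multiply (15) by $1.7$, add (11), and use (9). The result is

$$
\frac P{16}\le78\langle\alpha\rho^2\rangle+2\delta\sqrt G+O(\varepsilon)(P+B^2)+C\left[\delta G^{3/4}+\tau^2(1+G)\right].
$$

Since $\langle\alpha\rho^2\rangle\le B\sqrt{P/S}$, for small $\mu_1$ this implies

$$
SP\le c\big(B^2+G^{1/2}B^{3/2}\big)+C\left[G^{3/4}B^{3/2}+\tau^2(1+G)\right].\tag{17}
$$

In particular, $D\le C(B^{3/2}+\tau^2)(1+G)$. Then (13) gives

$$
D+\langle\alpha Y^2\rangle\le C(B^{9/8}+\tau)(1+G).
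$$

Because $1-J\le\alpha/t$, we have $G\le\langle J\gamma\rangle+P/t$. Choose $t=(B+\tau)/S$ and apply (16) and (17):

$$
G\le c\big(B+\sqrt{GB}\big)+CG^{3/4}B^{1/2}+C(B^{9/8}+\tau)(1+G).
$$

Young's inequality gives $c\sqrt{GB}\le G/4+cB$ and $CG^{3/4}B^{1/2}\le G/4+CB^2$. Hence, when $\mathcal B_0$ and $\tau$ are small enough,

$$
G\le cB+C\tau.\tag{18}
$$

Finally, the a priori coefficient error at time $rL+k$, $0\le k<L$, is $x_k-\alpha_ks_k$. For $T\ge L$, it follows that

$$
\bar\zeta_T\le\frac c\lambda\big(G+\langle\rho^2\rangle\big)+O(D)\le\frac{cB}{\lambda}+C\tau,
$$

after decreasing $\mathcal B_0$ once more. Since $B/\lambda=\kappa^{4/3}\mathcal B(n)$, this proves (3) for all sufficiently large $T$. For the finitely many remaining values, $\bar\zeta_T\le C$ by the moment assumptions, so it suffices to enlarge $C$. Theorem 1 is proved. ∎

## IV. Steady-State Performance

For the random walk model of [1], the constant in Theorem 1 can be replaced by an exact value. Let $b_i$ be a constant vector and let $q_i=\sigma_q\tilde q_i$, where $\tilde q_i$ has a fixed nonzero law. Suppose that $g$ has a limit $g_\infty$ at $-\infty$, and define

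$$
\theta_0=\mu_a\sigma_v^2g_\infty^2,\qquad
\alpha_\star=\sqrt{\frac{\operatorname{Tr}(RQ)}{\sigma_v^2\operatorname{Tr}R^2}},\qquad
\Psi(x)=\frac{\Gamma\!\left(\frac12+\frac1{2x}\right)}{\sqrt{2x}\,\Gamma\!\left(1+\frac1{2x}\right)},
$$

with $\Psi(0)=1$. Limits in this section are taken in the order $T\to\infty$, $\sigma_q\to0$, $\mu_1\to0$. Convergence means that the iterated upper limit of the deviation is zero.

**Theorem 2.** *Under the assumptions of Theorem 1, let $i$ be uniform on $\{0,\dots,T-1\}$. Then, in distribution,*

$$
\left(\frac{\alpha_\star}{\alpha(i)}\right)^2\longrightarrow\theta_0\,\chi^2_{\,2+1/\theta_0},\tag{19}
$$

*where the limit is the constant $1$ if $\theta_0=0$. Moreover,*

$$
\bar\zeta_T\sim\frac{\Psi(\theta_0)}2\left[\alpha_\star\sigma_v^2\operatorname{Tr}R+(1+\theta_0)\frac{\operatorname{Tr}Q}{\alpha_\star}\right].\tag{20}
$$

To leading order, the optimally tuned LMS filter has EMSE $\zeta^o=\sigma_v\sqrt{\operatorname{Tr}R\operatorname{Tr}Q}$ [3]. For white input, (20) reads

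$$
\bar\zeta_T/\zeta^o\longrightarrow(1+\theta_0/2)\,\Psi(\theta_0).
$$

For the logistic function, $\theta_0=\theta$. The relative fluctuations of the step size therefore persist however slow the drift is. They cost about $0.10$, $0.78$ and $1.73$ dB for $\theta=0.1$, $1$ and $3$.

For $f(a)=1/(2-a)$, on the other hand, $\theta_0=0$ and the ratio tends to one although $\mu_a$ stays fixed. If $Q$ is also a multiple of the identity, $\zeta^o$ is the leading term of the Kalman filter error [17].

For correlated input, $\alpha_\star$ generally differs from the optimal step size predicted in [1]. This is an instance of the short-horizon bias described in [16].

### A. Component filters steady-state analysis

Implicit constants may now depend on the law of $\tilde q_i$. Apply Section III-D with $n=\lceil1/\sigma_q\rceil$, so that $B\asymp\sigma_q$. Let $T\to\infty$ and take $\sigma_q$ small. Then (12), (13), (17) and (18) give

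$$
\langle Y\rangle\lesssim\sigma_q,\quad
D\lesssim\sigma_q^2,\quad
\langle\alpha U\rangle\lesssim\varepsilon^2\sigma_q^2,\quad
\langle\alpha Y^2\rangle\le C\sigma_q^{3/2}.\tag{21}
$$

Now change the reference path to $z_r=w^o_{rL+L}$. This increases $Y$ by at most a constant factor, and it gives $\langle\rho^4\rangle\lesssim\sigma_q^4$. Thus (21) remains valid, and

$$
\langle\mathcal E\rangle=o(\sigma_q^2),\qquad \langle\alpha\rho\sqrt Y\rangle\lesssim\sigma_q^{5/2}.\tag{22}
$$

Put $X=\log(\alpha/\alpha_\star)$. Let $W$ be smooth, constant near $-\infty$ and zero near $+\infty$. We claim that, for $A\in\{I,R\}$,

$$
\left\langle W(X)\left[2\alpha\,\xi^TAR\xi-\alpha^2\sigma_v^2\operatorname{Tr}(AR)-\operatorname{Tr}(AQ)\right]\right\rangle=o(\sigma_q^2).\tag{23}
$$

To prove this, let $\varphi$ be smooth, compactly supported and equal to $\xi^TA\xi$ on the unit ball. Set $W_r=W(\log[\alpha(rL)/\alpha_\star])$. The sequence $W_r\varphi(\xi_r)$ is bounded, so its average increment tends to zero. That increment is

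$$
\varphi(\xi)(W_{r+1}-W_r)+W_{r+1}[\varphi(\xi^+)-\varphi(\xi)]+W_{r+1}[\varphi(\xi_{r+1})-\varphi(\xi^+)].
$$

*First term.* For small $\sigma_q$, the function $W(X)$ vanishes near and above $a^+$, so saturation has no effect. Expand each supervisor step to first order, with remainder $O(\min(|\Delta_k|,\Delta_k^2))$. Conditioning before the step and using (6) gives

$$
|\mathbb E_r(W_{r+1}-W_r)|\lesssim\alpha(\sqrt Y+Y+\alpha).
$$

Since $|\varphi(\xi)|\lesssim\min(1,Y)$, the first term has average $O(\langle\alpha\sqrt{YU}+\alpha U+\alpha^2Y\rangle)$. This is $o(\sigma_q^2)$ by (21).

*Second term.* Replacing $W_{r+1}$ by $W(X)$ costs $O(\langle\mathcal E\rangle)$ by (8). Replacing $\varphi$ by the quadratic costs at most $K\alpha U$ when $\|\xi\|\ge1/2$, and at most $K(\alpha^3+\rho^4)$ otherwise. By (10) and (22), the average is therefore

$$
L\left\langle W(X)\left[-2\alpha\,\xi^TAR\xi+\alpha^2\sigma_v^2\operatorname{Tr}(AR)\right]\right\rangle+o(\sigma_q^2).
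$$

*Third term.* The increment $\xi_{r+1}-\xi^+=z_{r+1}-z_r$ is centered, has covariance $LQ$, and is independent of $(\xi^+,W_{r+1})$. Taylor's formula gives the conditional mean

$$
W_{r+1}\left[L\operatorname{Tr}(AQ)+O(\sigma_q^2\|\xi^+\|+\sigma_q^3)\right].
$$

By (7) and (21), its average is $L\operatorname{Tr}(AQ)\langle W(X)\rangle+o(\sigma_q^2)$. Adding the three terms proves (23).

### B. Supervisor steady-state analysis

Let $W$ have compact support. Apply Proposition 3 with $p=1$ to both $H$ and $-H$, where $H'=W(X)/g$. The function $H$ is bounded, so the boundary term vanishes as $T\to\infty$. Also,

$$
H''g^2=W'(X)g^2-W(X)g'.
$$

On the support of $W(X)$ we have $a\to-\infty$. There $g\to g_\infty$, and $g'\to0$ because $g''$ is bounded. Using (9) and (22), we find

$$
\left\langle W(X)\alpha(\gamma-S\alpha)+\frac{\theta_0S}2W'(X)\alpha^2\right\rangle=o(\sigma_q^2).
$$

Eliminate $\gamma$ by (23) with $A=R$. Since $\operatorname{Tr}(RQ)=S\alpha_\star^2$, this leaves

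$$
\left\langle W(X)(1-e^{2X})+\theta_0W'(X)e^{2X}\right\rangle\longrightarrow0.\tag{24}
$$

The averaged laws of $X$ are tight. The upper tail is controlled by $\langle\alpha^2\rangle\lesssim\sigma_q^2$. For the lower tail, use (23) with $A=R$ and with $0\le W\le1$ equal to one below $-k$ and zero above $1-k$. It gives $\langle W(X)\rangle\lesssim e^{-k}+o(1)$.

By (24), any limit law $\pi$ satisfies, in the sense of distributions,

$$
\theta_0(e^{2x}\pi)'=(1-e^{2x})\pi.
$$

If $\theta_0=0$, then $\pi$ is concentrated at zero. Otherwise this first-order linear equation has a unique probability solution, whose density is proportional to

$$
\exp\left[-\left(2+\frac1{\theta_0}\right)x-\frac{e^{-2x}}{2\theta_0}\right].
$$

Thus $e^{-2X}$ has the limit stated in (19). Within a cycle, $\log\alpha(i)$ changes by at most $\Theta$, and $\langle\Theta^2\rangle\to0$. This proves (19).

### C. Global steady-state analysis

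Use (23) with $A=I$ and the function $e^{-x}W(x)$, where $W$ has compact support. We obtain

$$
\left\langle W(X)\|\xi\|_R^2\right\rangle
=\frac12\left\langle W(X)\left[\alpha\sigma_v^2\operatorname{Tr}R+\frac{\operatorname{Tr}Q}{\alpha}\right]\right\rangle+o(\sigma_q).
$$

The contribution of $X>k$ to $\langle\gamma\rangle$ is at most $e^{-k}\langle\alpha\gamma\rangle/\alpha_\star\lesssim e^{-k}\sigma_q$. The contribution of $X<-k$ is at most $2\langle J\gamma\rangle$ with $t=e^{-k}\alpha_\star$. By (16) and (21), this is $O(e^{-k}\sigma_q)+o(\sigma_q)$. We may therefore let $W$ increase to one after taking the limit.

Under the limit law, $\mathbb Ee^X=\Psi(\theta_0)$ and $\mathbb Ee^{-X}=(1+\theta_0)\Psi(\theta_0)$. Finally, $x_k-\alpha_ks_k-\xi$ has average mean square $O(\sigma_q^2)$, so $\bar\zeta_T=\langle\|\xi\|_R^2\rangle+o(\sigma_q)$. This gives (20) and completes the proof of Theorem 2. ∎

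## V. Conclusion

Coefficients feedback allows two filters with constant parameters to attain the tracking rate of the best memory length, for slow drifts of unknown speed and regularity. Under a random walk, the cost of the supervisor fluctuations is determined by $\mu_a\sigma_v^2g_\infty^2$ and can be removed by the choice of activation function.

The results require independent regressor vectors and a sufficiently small $\mu_1$, for which we give no explicit threshold. They do not cover normalized supervisors. For a constant system, the transient term in (3) decays more slowly than the least-squares error.

## Appendix A: Proof of Proposition 1

*(i)* Let $n\ge2$ be the smallest integer with $\bar\omega(n)^2\ge M\sigma_v^2/n$. Evaluating at $n-1$ shows that the infimum in the statement is at most $4M\sigma_v^2/n$.

Take independent vectors $y_j\sim\mathcal N(0,\sigma_v^2R^{-1}/n)$ and set

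$$
w_i^o=\tfrac15\sin(\pi i/n)\,y_{\lfloor i/n\rfloor}.
$$

The sine vanishes at the block boundaries. Together with the concavity of $\bar\omega$, this gives

$$
\omega(k)\le\frac{3^{1/4}\pi}{5}\min(1,k/n)\sqrt{M\sigma_v^2/n}\le\bar\omega(k).
$$

Even given all the data, the posterior covariance of $y_j$ is at least $\sigma_v^2(nR+\sum u_iu_i^T)^{-1}$, where the sum runs over block $j$. By convexity of matrix inversion, its expectation is at least $\sigma_v^2R^{-1}/(2n)$. The squared sine has average $1/2$, so $\liminf_T\bar\zeta_T\ge M\sigma_v^2/(100n)$.

*(ii)* For an LMS filter with step size $\mu$, the error $\tilde w_i=w_i^o-w_{i-1}$ obeys

$$
\tilde w_{i+1}=(I-\mu R)\tilde w_i+(w^o_{i+1}-w_i^o)+\epsilon_i.
$$

Given the trajectory, $\epsilon_i$ is a martingale difference with conditional covariance at least $\mu^2\sigma_v^2R$. The error diverges if $\mu\Lambda\ge2$. Otherwise put $n=\lceil1/(\mu\Lambda)\rceil$, so that $1/n\le\mu\Lambda\le2/n$.

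The long-run noise contribution to the EMSE is at least $\mu\sigma_v^2\operatorname{Tr}R/2\ge M\sigma_v^2/(2\kappa n)$.

For the drift contribution, let $\lambda_j$ be an eigenvalue of $R$. For $|z|=1$ and $k\le n$,

$$
\frac1{|1-(1-\mu\lambda_j)z|^2}\ge\frac1{4/n^2+|1-z|^2}\ge\frac18\left|\frac{1-z^k}{1-z}\right|^2.
$$

Integrate against the spectral measure of the increments in each eigendirection. The drift contribution is then at least $\frac18\max_{k\le n}\mathbb E\|w_k^o-w_0^o\|_R^2$. Gaussianity bounds this below by $\omega(n)^2/(8\sqrt3)$. The two contributions are orthogonal, and their sum is at least $\mathcal B(n)/(14\kappa)$. ∎

## Appendix B: Proof of Proposition 2

We have $\xi_r=\xi_{r-1}^++z_r-z_{r-1}$. For any nonnegative convex $\varphi$, telescoping therefore gives

$$
\langle\varphi(\xi)-\varphi(\xi^+)\rangle
\le\frac{\mathbb E\varphi(z_0)}N+\frac1N\sum_{r=1}^{N-1}\mathbb E\,\nabla\varphi(\xi_r)^T(z_r-z_{r-1}).\tag{25}
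$$

**Proof of (11).** For $\varphi=\|\cdot\|_R^2$, the right side of (25) is at most $C/N+2L\delta\sqrt G$. Apply (10) and (8).

**Proof of (12).** Take the convex function $\varphi(\xi)=\sqrt{1+\|\xi\|^4}-1$. Its gradient is $2\psi\xi$, where $\psi\asymp\min(1,\gamma)$, and its Hessian is $O(\min(1,\|\xi\|^2))$. Thus

$$
\varphi(\xi^+)-\varphi(\xi)\le-2\alpha_L\psi\,\xi^Ts_L+K\alpha^2(Y+\alpha^2).
$$

By (4),

$$
\xi^Ts_L=\sum_{j<L}(u_j^T\xi)^2+\xi^T\tilde s_L+O\big(K(\mu_1\gamma+\rho\sqrt\gamma)\big).
$$

The sum of squares is nonnegative on every sample path, so we may use $\alpha_L\gtrsim\alpha$ in that term. In the noise term, only $\alpha_L-\alpha$ contributes to the mean.

Put $\vartheta=(\mathbb E_r\Theta^2)^{1/2}$. For small $\mu_1$, Young's inequality gives a constant $c_1\asymp1$ such that

$$
\mathbb E_r[\varphi(\xi^+)-\varphi(\xi)]
\le-c_1\alpha\psi\gamma+O\big(\alpha\psi\rho^2+\alpha\vartheta\sqrt\gamma+\alpha^2(Y+\alpha^2)\big).
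$$

Since $\psi\lesssim\sqrt\gamma$ and $\sqrt\alpha\le\varepsilon^2$, the remainder is $O(\varepsilon^2[\alpha Y+\alpha^2+\rho^4+\vartheta^2])$. By (7), its average is $O(\varepsilon^2D)$.

Also $\|\nabla\varphi\|\lesssim\gamma^{3/4}$, so Hölder's inequality bounds the right side of (25) by $C/N+O(\delta G^{3/4})$. Finally, $U\lesssim\psi\gamma+\rho^4$, which proves (12).

**Proof of (13).** Put $x=x_L$, $b=1+\|b_{rL+L}\|$ and

$$
y=m_{rL+L}-w=x-b_{rL+L},\qquad y^+=y-\alpha_Ls_L.
$$

We have

$$
\|y\|^2y=\|x\|^2x+O(\|x\|^2b+b^3),
$$

$$
s_L=\sum_{j<L}u_ju_j^Tx+\tilde s_L+O\big(K(\mu_1\|x\|+\rho)\big).
$$

Expand $\|y^+\|^4$, treating the sum of squares and the noise as above. For some $c_2\asymp1$,

$$
\begin{aligned}
\mathbb E_r\|y^+\|^4-\|y\|^4\le{}&-2c_2\alpha\|x\|^4+O\big(\alpha[\|x\|^3b+\|x\|b^3]\big)\\
&+O\big(\alpha[\|x\|^3+b^3][\mu_1\|x\|+\rho+\vartheta]\big)\\
&+O\big(\alpha^2[\|x\|^4+b^4+\rho^4]\big).
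\end{aligned}
$$

Use Young's inequality, the identity $\|x\|^3b=(\|x\|^4)^{2/3}(\|x\|b^3)^{1/3}$, and $\vartheta\lesssim1$. For small $\mu_1$, the right side is at most

$$
-c_2\alpha\|x\|^4+O\big(\alpha\sqrt Y\,b^3+\alpha^2b^6+\rho^4+\vartheta^2\big).
$$

By Hölder's inequality,

$$
\langle\alpha\sqrt Y\,b^3\rangle\le\langle\alpha Y\rangle^{1/2}\langle\alpha^2\rangle^{1/4}\langle b^{12}\rangle^{1/4},\qquad
\langle\alpha^2b^6\rangle\le\langle\alpha^2\rangle^{3/4}\langle b^{24}\rangle^{1/4}.
$$

The remainder therefore has average at most $C(D^{3/4}+D)$.

The next value of $y$ is $y^+$ plus $L$ centered increments of the random walk, which are independent of $y^+$. They increase the expected fourth power by

$$
O\big(\operatorname{Tr}Q\;\mathbb E\|y^+\|^2+\mathbb E\|q_1\|^4\big),
$$

and $\mathbb E\|y^+\|^2\lesssim\mathbb E(Y+b^2)$. Sum over the cycles, noting that the initial value of $y$ is $m_L$. Since $Y^2\lesssim\|x\|^4+\rho^4$, inequality (13) follows. ∎

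## Appendix C: Proof of Proposition 3

Saturation at $a^+$ cannot increase $H$. Hence

$$
H(a(NL))-H(a(0))\le\sum_{r<N}\sum_{k=1}^L\left[H(a_k+\operatorname{clip}\Delta_k)-H(a_k)\right].
$$

During a cycle, $p$, $g$ and $\alpha$ change by bounded factors. By (6), $|\Delta_k|\le Kg\alpha(1+Y)$.

If $\alpha Y>1$, the conditional mean of each summand is $O(p\alpha Y)$. So is the expression averaged on the left of (14). Both are then $O(p\mathcal E)$.

Suppose that $\alpha Y\le1$. Whether or not clipping occurs, each summand equals

$$
H'(a_k)\Delta_k+\tfrac12H''(a_k)\Delta_k^2+O\big((p/g)|\Delta_k|^3\big).
$$

The cubic term has conditional mean $O(p[\alpha^3+\alpha^2Y^2])=O(p\mathcal E)$.

*First-order term.* The variables $a_k$ and $s_k$ are determined before sample $k$. Conditioning at that time replaces $h_k$ by $(x_k-\alpha_ks_k)^TRs_k$.

The coefficient $H'g\alpha$ and its derivative in $a$ are $O(p\alpha)$. Replacing $a_k$ by $a$ everywhere therefore costs at most $p\alpha\Theta K(\sqrt Y+Y+\alpha)$, which is covered by (8). By (5),

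$$
\sum_{k=1}^L\mathbb E_r(x_k-\alpha s_k)^TRs_k=\ell(\gamma_1-S\alpha)+O\big(\mu_1(Y+\alpha)\big).
$$

Up to errors with average $O(\langle p\mathcal E\rangle)$, the first-order terms thus sum to $\mu_a\ell H'g\alpha(\gamma_1-S\alpha)$.

*Second-order term.* Write $h_k=v_ku_k^Ts_k+h_k'$. The variable $h_k'$ does not involve $v_k$, and $|h_k'|\le K(\sqrt Y+Y+\alpha)$. Therefore (5) gives

$$
\mathbb E_rh_k^2=k\sigma_v^2S+O(\mu_1+Y+Y^2).
$$

The coefficient $H''g^2\alpha^2$ and its derivative are $O(p\alpha^2)$. Replacing $a_k$ by $a$ in it costs at most $p\alpha^2\Theta K(1+Y^2)$. By (8) and $\alpha Y\le1$, this cost has average $O(\langle p\mathcal E\rangle)$.

Up to errors of that size, the second-order terms sum to

$$
\tfrac12\mu_a^2\ell\sigma_v^2S\,H''g^2\alpha^2.
$$

Add the two contributions, divide by $\mu_a\ell N$, and use $\theta=\mu_a\sigma_v^2$ to obtain (14). ∎

## References

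[1] L. F. O. Chamon and C. G. Lopes, "Combination of LMS adaptive filters with coefficients feedback," arXiv:1608.03248, 2016.

[2] L. F. O. Chamon, W. B. Lopes, and C. G. Lopes, "Combination of adaptive filters with coefficients feedback," in *ICASSP*, 2012, pp. 3785–3788.

[3] A. H. Sayed, *Adaptive Filters*. Wiley-IEEE Press, 2008.

[4] J. Arenas-García, A. R. Figueiras-Vidal, and A. H. Sayed, "Mean-square performance of a convex combination of two adaptive filters," *IEEE Trans. Signal Process.*, vol. 54, no. 3, pp. 1078–1090, 2006.

[5] V. H. Nascimento, M. T. M. Silva, L. A. Azpicueta-Ruiz, and J. Arenas-García, "On the tracking performance of combinations of least mean squares and recursive least squares adaptive filters," in *ICASSP*, 2010, pp. 3710–3713.

[6] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," in *NeurIPS*, 2018.

[7] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," in *NeurIPS*, 2023.

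[8] V. J. Mathews and Z. Xie, "A stochastic gradient adaptive filter with gradient adaptive step size," *IEEE Trans. Signal Process.*, vol. 41, no. 6, pp. 2075–2087, 1993.

[9] A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood, "Online learning rate adaptation with hypergradient descent," in *ICLR*, 2018.

[10] R. S. Sutton, "Adapting bias by gradient descent: An incremental version of delta-bar-delta," in *AAAI*, 1992.

[11] W.-P. Ang and B. Farhang-Boroujeny, "A new class of gradient adaptive step-size LMS algorithms," *IEEE Trans. Signal Process.*, vol. 49, no. 4, 2001.

[12] H. J. Kushner and J. Yang, "Analysis of adaptive step-size SA algorithms for parameter tracking," *IEEE Trans. Autom. Control*, vol. 40, no. 8, 1995.

[13] Y.-C. Chu, W. Gao, Y. Ye, and M. Udell, "Provable and practical online learning rate adaptation with hypergradient descent," arXiv:2502.11229, 2025.

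[14] W. Zhang, W. Gao, Y. Ye, and M. Udell, "Stochastic gradient methods with online scaling," arXiv:2609.11751, 2026.

[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[16] Y. Wu, M. Ren, R. Liao, and R. Grosse, "Understanding short-horizon bias in stochastic meta-optimization," in *ICLR*, 2018.

[17] L. Ljung and S. Gunnarsson, "Adaptation and tracking in system identification: A survey," *Automatica*, vol. 26, no. 1, pp. 7–21, 1990.
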